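\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sol}{\mathcal{S}}

\title{\Large\bf Limits of explicit solvability for optimal investment in a renewal risk model with generalized Erlang interarrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\;\;
This paper considers an insurer with exponential utility who invests in a constant elasticity of variance (CEV) market and faces generalized Erlang($n$) interarrival times with observable phases. Tian, Tian, Li and Li solved the Hamilton-Jacobi-Bellman (HJB) equation explicitly at zero interest, and at positive interest up to a system of $n$ linear differential equations. For $n\ge2$ we study whether the second solution can be made explicit, that is, built from the moment generating function of the claims by algebraic operations, derivatives, exponentials and integrals. For finitely supported lattice claims, uniform claims on $[0,b]$ and capped phase-type claims, this is impossible for all parameters. For each claim distribution allowed in the model and almost all phase intensities, the solution satisfies no algebraic differential equation in time of order less than $n$ with explicit coefficients. For exponential claims we find all explicit cases. They exist for every $n$, and they exist with commensurable intensities if and only if the Prouhet-Tarry-Escott problem has an ideal solution of size $n$.

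\medskip
\noindent{\bf Keywords:} Exponential utility; Renewal process; Hamilton-Jacobi-Bellman equation; Differential Galois theory; Prouhet-Tarry-Escott problem

\section{Introduction}

Investment problems for an insurer with exponential utility can often be solved in closed form. \cite{Browne} does so for a diffusion surplus and \cite{Yang} for a jump-diffusion surplus. \cite{Gu} treats reinsurance and investment when the stock follows the CEV model.

In these works the claims have no memory. Tian, Tian, Li and Li \cite{Tian} let each interarrival time consist of $n$ observable exponential phases with intensities $\lambda_1,\dots,\lambda_n$. When the interest rate $r$ is zero, they solve the HJB equation by a matrix exponential. When $r>0$, they reach a linear system whose coefficient matrices at different times do not commute. They prove that it has a positive solution, call the result semi-explicit, and remark without proof that no explicit form exists. Non-commutativity does not settle the matter, and we will see that the remark has exceptions for every $n$.

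We therefore ask how far the semi-explicit solution can be improved. We call a function explicit if it is Liouvillian over the field generated by the moment generating function of the claims; see Section~\ref{model}. Any finite number of nested integrals is allowed, so the compound Poisson case $n=1$ is always explicit. Special functions, such as hypergeometric ones, count only when they reduce to such expressions.

The main contributions are threefold. Throughout, $n\ge2$ and $r>0$.
\begin{enumerate}
\item[(1)] For finitely supported lattice claims, lattice histograms and capped phase-type claims, the solution is not explicit for any parameters (Theorem~\ref{bounded}).
\item[(2)] For each claim distribution in the model and almost all intensities, $n$ is the least order of an algebraic differential equation in time, with explicit coefficients, that the solution satisfies (Theorem~\ref{generic}). In this sense the system of \cite{Tian} cannot be shortened by even one equation. Exceptional intensities must be allowed: we construct a claim distribution for which the ordinary Erlang(2) model is explicit at every intensity and every admissible interest rate (Theorem~\ref{soliton}).
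\item[(3)] For exponential claims, the solution is explicit exactly when the roots of two polynomials agree modulo the integers (Theorem~\ref{expo}). This never happens for ordinary Erlang($n$) times with $n\ge3$, but it happens for suitable intensities for every $n$. Finding commensurable such intensities is equivalent to the ideal Prouhet-Tarry-Escott problem (Corollary~\ref{pte}).
\end{enumerate}

The closest actuarial works are \cite{LGW,WGL}. They derive differential equations for the moment generating function of discounted renewal sums and obtain formulas in particular cases, including Erlang(2) arrivals. We know of no earlier impossibility theorem or classification for these equations.

Our tools come from differential Galois theory \cite{PS}. The proof of (1) adapts the residue count behind Kovacic's algorithm \cite{Kovacic} to equations of any order with exponential coefficients. Solvability by equations of lower order was studied in \cite{Singer}, and solvability for all values of a parameter, for second order equations with rational coefficients, in \cite{Combot}. The difficulty in (2) is that the coefficient is an arbitrary moment generating function, about whose singularities nothing is known. We use instead the poles of the Frobenius coefficients as functions of the intensities. In (3) the equation is hypergeometric. Its solvable cases of order two are in \cite{Kimura}, and the monodromy method for general order is that of \cite{BH}. What we add there is the treatment of the particular solution selected by the terminal condition, and the determination of the models that meet the criterion.

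Section~\ref{model} describes the model and defines explicit solutions. Sections~\ref{secbounded}, \ref{secgeneric} and~\ref{secexpo} prove (1), (2) and (3). Section~\ref{secex} gives examples, including the two of \cite{Tian}, and Section~\ref{concl} concludes. Four proofs are placed in the Appendix.

\section{Modelling}\label{model}

We use the model of \cite{Tian}. The phase $J_t$ runs through the cycle $1\to2\to\cdots\to n\to1$ and leaves phase $i$ with intensity $\lambda_i>0$. Each jump from $n$ to $1$ produces a claim, and $N_t$ counts these jumps. The claims $Y_j$ are independent copies of a positive random variable $Y$. If the amount $a_t$ is held in the stock, the stock price and the surplus follow
\begin{align*}
dS_t&=S_t(\mu\,dt+\sigma S_t^\beta dW_t),\\
dX_t&=(rX_t+(\mu-r)a_t+c)\,dt+\sigma S_t^\beta a_t\,dW_t-d\sum_{j=1}^{N_t}Y_j .
\end{align*}
Here $\mu>r>0$, $\sigma,c>0$ and $\beta\ge0$. The Brownian motion, the phases and the claims are independent. The insurer maximizes $\mathbb E[-e^{-mX_T}/m]$, where $m,T>0$. We write $M(z)=\mathbb E e^{zY}$ and assume, as in \cite{Tian}, that
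\begin{equation}\label{moment}
M(me^{rT})<\infty .
\end{equation}
The HJB equation for $v(t,x,s,i)$ is
\begin{align*}
v_t&+\sup_{a}\Big\{(rx+c+(\mu-r)a)v_x+\tfrac12\sigma^2a^2s^{2\beta}v_{xx}+\sigma^2as^{2\beta+1}v_{xs}\Big\}\\
&+\mu sv_s+\tfrac12\sigma^2s^{2\beta+2}v_{ss}+\lambda_i(v^+-v)=0,\qquad v(T,x,s,i)=-e^{-mx}/m,
\end{align*}
where $v^+=v(t,x,s,i+1)$ for $i<n$ and $v^+=\mathbb E v(t,x-Y,s,1)$ for $i=n$.

Put
\[
z=me^{r(T-t)},\qquad \theta=z\frac{d}{dz}=-\frac1r\frac{d}{dt},\qquad \alpha_i=\frac{\lambda_i}{r}.
\]
The semi-explicit solution of \cite[Section 4]{Tian} is
\begin{equation}\label{v}
v(t,x,s,i)=-\frac1m\exp\{-zx-\chi_1(t)s^{-2\beta}-\chi_0(t)\}\,f_i(z),
\end{equation}
where
\begin{align*}
\chi_1(t)&=\frac{(\mu-r)^2}{2\sigma^2}\int_0^{T-t}e^{-2\beta ru}\,du,\\
\chi_0(t)&=\int_t^T\big(cme^{r(T-u)}+\sigma^2\beta(2\beta+1)\chi_1(u)\big)\,du,
\end{align*}
and
\begin{equation}\label{system}
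\theta f_i=\alpha_i(f_{i+1}-f_i)\ \ (i<n),\qquad \theta f_n=\alpha_n(Mf_1-f_n),\qquad f_i(m)=1 .
\end{equation}
Theorem 4.3 of \cite{Tian} identifies $v$ with the value function under a condition on the market parameters and the horizon. Our results concern $v$ itself and do not use that theorem.

Define
\[
A=\prod_{i=1}^n\alpha_i,\qquad p(\xi)=\prod_{i=1}^n(\xi+\alpha_i),\qquad q(\xi)=p(\xi)-A=\prod_{i=1}^n(\xi-\rho_i).
\]
One of the roots $\rho_i$ is $0$. Eliminating $f_2,\dots,f_n$ shows that $f_1$ solves
\begin{equation}\label{scalar}
p(\theta)y=AMy .
\end{equation}
Let $\Sol$ be the $n$-dimensional space of solutions of \eqref{scalar} in the strip $0<\operatorname{Re}z<me^{rT}$.

Let $K=\C(z,M,M',M'',\dots)$. We consider extensions of $K$ by meromorphic functions on a disc in the strip, and we shrink the disc when necessary. An extension is \emph{Liouvillian} if it is reached in finitely many steps, each of which adjoins an algebraic element, an integral, or the exponential of an integral. A function is \emph{explicit} if it lies in a Liouvillian extension of $K$. For example, when $n=1$ we have the explicit function $f_1=\exp\{\alpha_1\int_m^z(M(\xi)-1)\,d\xi/\xi\}$. From now on $n\ge2$.

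The exponential factor in \eqref{v} is explicit. By \eqref{system}, the vector $(f_i,\theta f_i,\dots,\theta^{n-1}f_i)$ is obtained from $(f_i,\dots,f_n,f_1,\dots,f_{i-1})$ by an invertible triangular matrix over $K$. Hence $t\mapsto v(t,x,s,i)$ is explicit for one triple $(x,s,i)$ if and only if it is so for all triples, and if and only if $f_1$ is explicit. In this case we say that \emph{$v$ is explicit}.

Let $L$ be the differential field generated over $K$ by $\Sol$. For a differential field $F\supset K$, let $G_F\subset GL(\Sol)$ be the differential Galois group of $LF/F$. It is a linear algebraic group. Write $G=G_K$, and let $G^0$ be its identity component. We use the following standard facts \cite[Chapters 1 and 5]{PS}.
\begin{enumerate}
\item[(G1)] An element of $L$ fixed by $G^0$ is algebraic over $K$.
\item[(G2)] If $F'/F$ is a Picard-Vessiot extension, then $G_{F'}$ is a closed normal subgroup of $G_F$, and $G_F/G_{F'}$ is a quotient of the Galois group of $F'/F$.
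\item[(G3)] A Picard-Vessiot extension is Liouvillian if the identity component of its group is solvable.
\item[(G4)] Continuation along a loop in a domain where $M$ is meromorphic defines an element of $G$. If $K=\C(z)$ and all singularities are regular, these elements are Zariski dense in $G$.
\end{enumerate}

\begin{lem}\label{basic}
The explicit solutions of \eqref{scalar} form a $G$-invariant subspace $\Sol_0\subset\Sol$, on which $G^0$ acts through a solvable group. If $\Sol_0\ne0$, then some nonzero $y\in\Sol$ has $\theta y/y$ algebraic over $K$.
\end{lem}

This lemma is classical. Its short proof is recalled in Appendix~\ref{appA}.

\section{When the claims are discrete, uniform or capped}\label{secbounded}

In this section we suppose that
\begin{equation}\label{exppoly}
M(z)=\sum_{j=0}^dR_j(z)e^{jbz},\qquad b>0,\quad d\ge1,\quad R_d\ne0,
\end{equation}
where the $R_j$ are rational functions bounded at infinity. We also suppose that
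\begin{equation}\label{extra}
n\nmid d,\quad\text{or every }R_j/R_d\text{ is bounded at infinity.}
\end{equation}
The following claims satisfy both conditions for every $n\ge2$.
\begin{itemize}
\item $Y$ takes finitely many values in $b\mathbb N$. Then the $R_j$ are constants.
\item $Y$ is bounded and has a density that is constant on each interval $(jb,(j+1)b)$. Then the $R_j$ are constant multiples of $1/z$. This includes the uniform distribution on $[0,b]$.
\item $Y=\min(Y_0,b)$, where $Y_0$ is of phase type with tail $\boldsymbol\pi e^{\Lambda y}\mathbf 1$. Then $d=1$, because $M(z)=1+z\boldsymbol\pi(zI+\Lambda)^{-1}(e^{bz}e^{b\Lambda}-I)\mathbf 1$.
\end{itemize}

\begin{thm}\label{bounded}
Assume \eqref{exppoly} and \eqref{extra}. For all $\lambda_1,\dots,\lambda_n,r>0$, equation \eqref{scalar} has no nonzero explicit solution. In particular, $v$ is not explicit.
\end{thm}

\begin{proof}
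Suppose the contrary, and put $E=e^{bz}$. By Lemma~\ref{basic}, there is an element $u=\theta y/y$, algebraic over $\C(z,E)$, such that
\begin{equation}\label{riccati}
p(\theta+u)1=u^n+\binom n2u^{n-2}\theta u+\Big(\sum_i\alpha_i\Big)u^{n-1}+\cdots=AM .
\end{equation}
The omitted terms are monomials of degree at most $n-2$ in $u,\theta u,\theta^2u,\dots$, with constant coefficients. If $\theta^lu$ is given weight $l+1$, every term on the left has weight at most $n$, and the part of weight $n$ is $(\theta+u)^n1$.

Let $k$ be the algebraic closure of $\C(z)$, embedded in the field of Puiseux series at $z=\infty$. Write $O(1)$ for an element of $k$ whose series contains no positive power of $z$. Then $\theta\tau/\tau=O(1)$ for every nonzero $\tau\in k$.

Since $E$ is transcendental over $k$, the field $k(E,u)$ is a function field of one variable over $k$. The residues of its differential $u\,dE/E$ therefore sum to zero. We compute them. At a place with ramification index $\nu$, we expand $u$ as a Puiseux series with coefficients in $k$. A derivation extends uniquely to an algebraic extension, so $\theta$ acts on this series term by term.

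\emph{Places above $E=\tau$, where $0\ne\tau\in k$.} Put $w=E-\tau$. Then $\theta w=\delta+bzw$, where $\delta=bz\tau-\theta\tau$. We have $\delta/\tau=bz+O(1)$, so $\delta\ne0$. Each application of $\theta$ raises the pole order in $w$ by at most one. If $u$ had a pole of order greater than one in $w$, then $u^n$ would be the unique most singular term in \eqref{riccati}. This is impossible because $M$ has no pole here. Hence $u=j\delta w^{-1}+(\text{higher powers of }w)$ for some $j\in k$. The coefficient of $w^{-n}$ in \eqref{riccati} gives
\[
\delta^nj(j-1)\cdots(j-n+1)=0 .
\]
Thus $j$ is a non-negative integer, and the residue is $\nu j\delta/\tau=\nu jbz+O(1)$.

\emph{Places above $E=0$.} Here $\theta$ does not raise pole orders. A pole of $u$ would again make $u^n$ dominant, so $u$ is regular. Its constant term $u_0\in k$ satisfies \eqref{riccati} with $R_0$ in place of $M$. Now $\theta$ does not raise degrees in $z$, and $R_0=O(1)$. The same dominance argument gives $u_0=O(1)$. The residue is $\nu u_0=O(1)$.

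\emph{Places above $E=\infty$.} Here $\theta$ does not raise degrees in $E$. So $u$ has leading term $h_0E^{d/n}$, where $h_0^n=AR_d$. Let
\[
h=h_0E^{d/n}\Big(1+\sum_{j<d}\frac{R_j}{R_d}E^{j-d}\Big)^{1/n},
\]
so that $h^n=AM$. Divide \eqref{riccati}, written as an equation for $u^n-h^n$, by $u^{n-1}+u^{n-2}h+\dots+h^{n-1}$. This gives
\[
u-h=-\frac{n-1}{2}\Big(\frac{\theta h_0}{h_0}+\frac{d}{n}bz\Big)-\frac1n\sum_i\alpha_i+(\text{negative powers of }E).
\]
The coefficient of $E^0$ in $h$ is zero if $n\nmid d$. Otherwise it is $O(1)$ by \eqref{extra}. The residue is $-\nu$ times the coefficient of $E^0$ in $u$, that is,
\[
\nu\,\frac{(n-1)d}{2n}\,bz+O(1).
\]

There is at least one place above $E=\infty$, and $n\ge2$. The residues therefore sum to $Cz+O(1)$ with $C>0$, which is a contradiction.
\end{proof}

Example~\ref{exsharp} shows that condition \eqref{extra} cannot be omitted.

\section{When the claim distribution is arbitrary}\label{secgeneric}

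Now let $Y$ be any positive random variable satisfying \eqref{moment}. Write $M(z)=\sum_{l\ge0}M_lz^l$, so that $M_0=1$ and $M_1=\mathbb EY>0$. Let $k_0=\mathbb Q(M_1,M_2,\dots)$. We assume that
\begin{equation}\label{indep}
\alpha_1,\dots,\alpha_n\text{ are algebraically independent over }k_0 .
\end{equation}
The field $k_0$ is countable. Hence, for a given claim distribution and a given $r$, condition \eqref{indep} excludes only countably many algebraic hypersurfaces of vectors $(\lambda_1,\dots,\lambda_n)$. These form a set of Lebesgue measure zero.

Number the roots of $q$ so that $\rho_1=0$. The numbers $-\alpha_i$ are the roots of $q+A$, so $\rho_2,\dots,\rho_n,A$ are also algebraically independent over $k_0$. Thus
\[
\mathcal B=k_0[\rho_2,\dots,\rho_n,A]\subset\C
\]
is a polynomial ring, and we may speak of the poles of an element of its fraction field.

Equation \eqref{scalar} reads $q(\theta)y=A(M-1)y$. It has a regular singularity at $0$, and no two exponents $\rho_i$ differ by an integer. So $\Sol$ has the Frobenius basis $y_i=z^{\rho_i}\sum_{N\ge0}g_{i,N}z^N$, where
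\begin{equation}\label{frob}
g_{i,0}=1,\qquad q(\rho_i+N)\,g_{i,N}=A\sum_{l=1}^NM_l\,g_{i,N-l}.
\end{equation}
Let $I$ be a nonempty proper subset of $\{1,\dots,n\}$. The Wronskian of $(y_i)_{i\in I}$ with respect to $\theta$ is $z^{\sum_{i\in I}\rho_i}w(z)$, where $w=\sum_Nw_Nz^N$ and
\begin{equation}\label{wron}
w_N=\sum_{\substack{l_i\ge0\ (i\in I)\\ \sum l_i=N}}\Delta\big((\rho_i+l_i)_{i\in I}\big)\prod_{i\in I}g_{i,l_i}.
\end{equation}
Here $\Delta$ is the Vandermonde determinant, and $w_0\ne0$.

\begin{lem}\label{poles}
Fix $i\in I$ and $j\notin I$. For every $N\ge1$, the coefficient $w_N$ has a pole at the prime $\pi_N=\rho_i-\rho_j+N$ of $\mathcal B$.
\end{lem}

\begin{proof}
By \eqref{frob}, the denominator of $g_{i',l}$ is a product of factors $\rho_{i'}-\rho_{j'}+l'$ with $1\le l'\le l$. Such a factor is a multiple of $\pi_N$ only if $(i',j',l')=(i,j,N)$. Hence the only term of \eqref{wron} that can have a pole at $\pi_N$ is the one with $l_i=N$. Its Vandermonde factor is not divisible by $\pi_N$, because $j\notin I$.

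By \eqref{frob} again, $g_{i,N}$ is a polynomial of degree $N$ in $A$ over $k_0(\rho_2,\dots,\rho_n)$. Its leading coefficient is
\[
\frac{M_1^N}{q(\rho_i+1)\cdots q(\rho_i+N)} .
\]
This coefficient has a pole at $\pi_N$, since $M_1\ne0$. As $\pi_N$ does not involve $A$, the lower powers of $A$ cannot cancel the pole.
\end{proof}

\begin{lem}\label{eisen}
If $\theta w/w$ is algebraic over $K$, then there is a nonzero $\delta\in\mathcal B$ such that $w_N\in\mathcal B[1/\delta]$ for all $N$.
\end{lem}

This is a variant of Eisenstein's theorem on the denominators of algebraic power series. It is proved in Appendix~\ref{appB}.

\begin{thm}\label{generic}
Assume \eqref{indep}. Then $G=GL(\Sol)$. Let $F$ be obtained from $K$ by finitely many Liouvillian steps and adjunctions of solutions of homogeneous linear differential equations of order less than $n$. For each fixed $(x,s,i)$, the functions
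\[
v,\ \partial_tv,\ \dots,\ \partial_t^{\,n-1}v
\]
are algebraically independent over $F$. In particular, $v$ is not explicit, and the least order of an algebraic differential equation in $t$ that it satisfies over $F$ is $n$.
\end{thm}

\begin{proof}
Continuation around $0$ multiplies $y_i$ by $e^{2\pi\mathrm i\rho_i}$. The numbers $1,\rho_2,\dots,\rho_n$ are linearly independent over $\mathbb Q$. So by (G4), $G^0$ contains the torus
\[
\mathbb T=\{\operatorname{diag}(1,t_2,\dots,t_n):t_2,\dots,t_n\in\C^*\}.
\]
Every $G^0$-invariant subspace is therefore spanned by a family $(y_i)_{i\in I}$. Suppose that $I$ is nonempty and proper. Then $G^0$ multiplies the Wronskian of this family by constants, and $\theta w/w$ is algebraic over $K$ by (G1). By Lemmas~\ref{poles} and~\ref{eisen}, the infinitely many distinct primes $\pi_N$ all divide $\delta$. This is impossible, so $G^0$ acts irreducibly.

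The torus $\mathbb T$ acts on the matrix units $e_{ij}$, $i\ne j$, by distinct nontrivial characters. Hence the Lie algebra $\mathfrak g$ of $G$ is spanned by diagonal matrices and some of the $e_{ij}$. Fix $j$. Since $[e_{li},e_{ij}]=e_{lj}$ for $l\ne j$, the span of $y_j$ and of those $y_i$ with $e_{ij}\in\mathfrak g$ is invariant. By irreducibility, all $e_{ij}$ lie in $\mathfrak g$. Thus $G$ contains both $SL(\Sol)$ and $\mathbb T$, and $G=GL(\Sol)$.

Enlarge $F$ so that it contains the exponential factor in \eqref{v} and every step is a Picard-Vessiot extension. The group of each step has dimension at most $(n-1)^2<n^2-1$. Every proper closed normal subgroup of $SL(\Sol)$ is finite. So (G2) and induction give $G_F\supset SL(\Sol)$.

Suppose that $\Phi(f_1,\theta f_1,\dots,\theta^{n-1}f_1)=0$ for a polynomial $\Phi$ over $F$. The group $SL(\Sol)$ is transitive on $\Sol\setminus\{0\}$, so every nonzero solution satisfies the same relation. If $\mathcal W$ is the Wronskian matrix of a basis, then $\Phi(\mathcal W\xi)=0$ for all nonzero $\xi\in\C^n$. Since $\mathcal W$ is invertible, $\Phi=0$. Finally, $(v,\dots,\partial_t^{n-1}v)$ is obtained from $(f_1,\dots,\theta^{n-1}f_1)$ by an invertible matrix over $F$. This proves the independence, and \eqref{system} supplies an equation of order $n$.
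\end{proof}

One might expect that it is enough to fix the intensities and choose $r$ generically. The next result shows that this is false. For $z<1$, define $\eta(z)>0$ by
\begin{equation}\label{eta}
z=\frac{1-\eta}{1+\eta}\,e^{2\eta}.
\end{equation}

\begin{thm}\label{soliton}
There is a positive random variable $Y$ with $M(z)=\eta(z)^{-4}$ for all $z<1$. For these claims, let $n=2$ and $\lambda_1=\lambda_2=\lambda$. Then $v$ is explicit for all $\lambda,r,m,T>0$ with $me^{rT}<1$. With $\alpha=\lambda/r$, one solution of \eqref{scalar} is
\[
y=\big(1+2\alpha M^{-1/4}\big)\exp\{-2\alpha M^{-1/4}\}.
\]
\end{thm}

As a function of $\log z$, the profile $\eta^{-4}$ is that of the cusp soliton in \cite{WIS}. The new point is that it is a moment generating function in $z$. The proof is in Appendix~\ref{appC}.

\section{When the claims are exponential}\label{secexpo}

Let $Y$ be exponential with parameter $\kappa>me^{rT}$. Replacing $z$ and $m$ by $z/\kappa$ and $m/\kappa$, we may assume that $M(z)=1/(1-z)$ and $m<1$. Then $K=\C(z)$, and \eqref{scalar} is the hypergeometric equation $q(\theta)y=zp(\theta)y$. The system \eqref{system} becomes
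\begin{equation}\label{fuchs}
\mathbf f'=\Big(\frac{Q_0}{z}+\frac{Q_1}{1-z}\Big)\mathbf f,\qquad Q_1=\alpha_ne_{n1},
\end{equation}
where $rQ_0$ is the intensity matrix of $J$. We identify its solution space with $\Sol$. The characteristic polynomial of $Q_0$ is $q$, and that of the triangular matrix $Q_0-Q_1$ is $p$.

Let $\gamma_0$ and $\gamma_1$ be the monodromy operators around $0$ and $1$, chosen so that $\gamma_1\gamma_0$ corresponds to a large positively oriented circle. All three singularities of \eqref{fuchs} are Fuchsian. Hence, with multiplicities,
\begin{equation}\label{eig}
\gamma_0\text{ has eigenvalues }e^{2\pi\mathrm i\rho_i},\qquad \gamma_1\gamma_0\text{ has eigenvalues }e^{-2\pi\mathrm i\alpha_i}.
\end{equation}
The equation may have some explicit solutions without all of them being explicit. The next lemma will show that $\mathbf f$ is never among them in that case.

\begin{lem}\label{log}
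The operator $\gamma_1-1$ has rank one and square zero, and $\gamma_1\mathbf f\ne\mathbf f$.
\end{lem}

\begin{proof}
We have $Q_1^2=0$. So near $z=1$ there is a fundamental matrix $\Theta(z)(I-Q_1\log(1-z))$, with $\Theta$ holomorphic and $\Theta(1)=I$. This proves the first assertion. It also shows that a solution fixed by $\gamma_1$ has the form $\Theta(z)\xi$ with $Q_1\xi=0$. The first component of such a solution tends to $\xi_1=0$ as $z\to1$.

On $[m,1)$, the vector $\mathbf f-\mathbf 1$ starts at zero and solves a linear system with non-negative off-diagonal coefficients. The forcing term is zero except in the last component, where it equals $\alpha_n/(1-z)>0$. Hence $f_1\ge1$ on $[m,1)$, and $\mathbf f$ is not fixed by $\gamma_1$.
\end{proof}

\begin{thm}\label{expo}
For exponential claims, $v$ is explicit if and only if the roots of $q$ can be numbered so that
\begin{equation}\label{match}
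\rho_i+\frac{\lambda_i}{r}\in\mathbb Z,\qquad i=1,\dots,n.
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eig}, condition \eqref{match} says that $\gamma_0$ and $\gamma_1\gamma_0$ have the same characteristic polynomial.

Suppose that $\mathbf f\in\Sol_0$. By Lemma~\ref{log}, the image of $\gamma_1-1$ is spanned by $(\gamma_1-1)\mathbf f$, which lies in $\Sol_0$. So $\gamma_1$ acts trivially on $\Sol/\Sol_0$.

Let $\mathcal X$ be a composition factor of the $G$-module $\Sol_0$. By Lemma~\ref{basic} and the Lie-Kolchin theorem, $G^0$ has a common eigenvector in $\mathcal X$. The span of all such eigenvectors is $G$-invariant, so $G^0$ acts diagonally on $\mathcal X$. The unipotent element $\gamma_1$ lies in $G^0$, and therefore acts trivially on $\mathcal X$. Thus $\gamma_0$ and $\gamma_1\gamma_0$ agree on all composition factors of $\Sol$, which gives \eqref{match}.

Conversely, assume \eqref{match}. Write $\gamma_1=1+\mathbf e\ell$, with a vector $\mathbf e$ and a linear form $\ell$. We have
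\[
\det(\xi-\gamma_1\gamma_0)=\det(\xi-\gamma_0)\,\big(1-\ell\gamma_0(\xi-\gamma_0)^{-1}\mathbf e\big).
\]
Expanding at $\xi=\infty$ gives $\ell\gamma_0^j\mathbf e=0$ for all $j\ge1$. The span $\mathcal X$ of these vectors $\gamma_0^j\mathbf e$ is invariant under the invertible map $\gamma_0$, so it contains $\mathbf e$. Hence $\gamma_1$ acts trivially on both $\mathcal X$ and $\Sol/\mathcal X$. The monodromy group then acts on $\mathcal X\oplus\Sol/\mathcal X$ through a cyclic group, with abelian kernel. So it is solvable. By (G4) and (G3), $G$ is solvable and every solution is explicit.
\end{proof}

An \emph{ideal Prouhet-Tarry-Escott solution of size $n$} is a pair of distinct multisets $\{a_i\}$, $\{b_i\}$ of $n$ integers with $\sum a_i^l=\sum b_i^l$ for $l=1,\dots,n-1$. By Newton's identities, this means that $\prod(\xi+a_i)-\prod(\xi+b_i)$ is a nonzero constant. Such solutions are known only for $n\le10$ and $n=12$; see \cite{Moss}.

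\begin{cor}\label{pte}
Let the claims be exponential and fix $r>0$.
\begin{enumerate}
\item[(a)] If $v$ is explicit, then some $\lambda_i/r$ is an integer. For $n=2$ the converse also holds.
\item[(b)] If three of the intensities are equal, then $v$ is not explicit.
\item[(c)] For every $n\ge2$ there are intensities for which $v$ is explicit.
\item[(d)] There are such intensities with all ratios $\lambda_i/\lambda_j$ rational if and only if an ideal Prouhet-Tarry-Escott solution of size $n$ exists.
\end{enumerate}
\end{cor}

\begin{proof}
(a) One root of $q$ is $0$. For $n=2$ the other is $-\alpha_1-\alpha_2$. Both assertions now follow from \eqref{match}.

(b) Under \eqref{match} all $\rho_i$ are real. Then $(q'/q)'=-\sum_i(\xi-\rho_i)^{-2}<0$ at every real point where $q\ne0$. But at a triple root of $p$ we have $q=-A$ and $q'=q''=0$.

(c) This is proved in Appendix~\ref{appD}.

(d) Suppose that $v$ is explicit and the ratios are rational. By (a) all $\alpha_i$ are rational, and by \eqref{match} so are all $\rho_i$. Since $p-q=A\ne0$, clearing denominators in $\{\alpha_i\}$ and $\{-\rho_i\}$ gives an ideal solution.

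Conversely, the two multisets of an ideal solution are disjoint. After a translation, and an exchange if necessary, we have $\min b_i=0$ and all $a_i>0$. Evaluating at $\xi=0$ shows that the constant difference is $\prod a_i$. For $\lambda_i=ra_i$ we therefore get $\rho_i=-b_i$, and \eqref{match} holds.
\end{proof}

\section{Examples}\label{secex}

\begin{example}
The numerical study in \cite{Tian} takes $n=2$, $\lambda_1=0.5$, $\lambda_2=2$ and $r=0.18$. Its first example has uniform claims on $[0,1]$. By Theorem~\ref{bounded}, $v$ is not explicit for these or any other positive values of $\lambda_1,\lambda_2,r$.

Its second example has exponential claims. Here $(\alpha_1,\alpha_2)=(25/9,100/9)$, so $v$ is not explicit by Corollary~\ref{pte}(a). With the same intensities, an admissible rate $r$ gives an explicit solution exactly when $2/r$ is an integer. The nearest such rate is $2/11\approx0.1818$.
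\end{example}

\begin{example}
The identity $(\xi+1)(\xi+2)(\xi+6)-12=\xi(\xi+4)(\xi+5)$ gives an explicit model with three phases, namely $(\lambda_1,\lambda_2,\lambda_3)=(r,2r,6r)$. For exponential claims with mean one, $\Sol$ has the basis
\begin{align*}
y_1&=z^{-4}(1-z)^2,\\
y_2&=y_1\log z-\tfrac13z^{-5}+\tfrac32z^{-4}-\tfrac32z^{-2}+\tfrac13z^{-1},\\
y_3&=y_1\log(1-z)+z^{-3}-\tfrac32z^{-2}+\tfrac13z^{-1}.
\end{align*}
The function $f_1$ is the linear combination with $f_1(m)=1$ and $f_1'(m)=f_1''(m)=0$. So $v$ is an elementary function in this case.
\end{example}

\begin{example}\label{exsharp}
Let $n=2$ and $(\lambda_1,\lambda_2)=(r,2r)$. With probability $1/2$ each, let $Y$ be the constant $1$ or the sum of two independent uniform variables on $[0,1]$. Then $M=(e^z+\phi^2)/2$, where $\phi=(e^z-1)/z$. This satisfies \eqref{exppoly} but not \eqref{extra}. For $y=\exp\int(\phi-1)\,dz/z$, the identity $\theta\phi=e^z-\phi$ gives
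\[
(\theta+1)y=\phi y,\qquad(\theta+2)(\phi y)=2My .
\]
So $y$ solves \eqref{scalar}. Reduction of order gives a second explicit solution, and $v$ is explicit.
\end{example}

\section{Conclusion}\label{concl}

With positive interest and at least two phases, the semi-explicit solution of \cite{Tian} cannot in general be replaced by a formula in quadratures. For the bounded claims of Section~\ref{secbounded} there is no exception. For any claim distribution in the model, the order $n$ is minimal outside a null set of intensities. For exponential claims the explicit cases are exactly those given by \eqref{match}. We have not determined the exceptional intensities for a general claim distribution, and Theorem~\ref{soliton} shows that they can contain a whole ray.

\appendix

\section{Proof of Lemma \ref{basic}}\label{appA}

Let $D$ be the last term of the derived series of $G^0$. It is connected, equal to its own commutator subgroup, and normal in $G$. Moreover, $G^0/D$ is solvable.

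A Liouvillian extension $F$ can be enlarged so that each step is a Picard-Vessiot extension with finite or abelian group. By (G2) and induction, $D\subset G_F$. So every explicit solution lies in the space $\Sol^D$ of vectors fixed by $D$.

Conversely, $\Sol^D$ is $G$-invariant. It generates a Picard-Vessiot extension whose group is a quotient of $G/D$, and this extension is Liouvillian by (G3). Hence $\Sol_0=\Sol^D$.

If $\Sol_0\ne0$, the Lie-Kolchin theorem gives a common eigenvector $y$ of $G^0$ in it. Then $\theta y/y$ is fixed by $G^0$, and (G1) applies. \qed

\section{Proof of Lemma \ref{eisen}}\label{appB}

Write $u=\theta w/w=\sum_{N\ge1}u_Nz^N$. Clearing denominators in the minimal polynomial of $u$, we obtain a polynomial $\Phi$ over $\C[z,M,M',\dots]$ with $\Phi(u)=0$ and $\Phi'(u)\ne0$. Write $\Phi'(u)=\epsilon z^\nu+O(z^{\nu+1})$ with $\epsilon\ne0$.

Let $\mathcal R\subset\C$ be the $\mathcal B$-algebra generated by $1/\epsilon$, $w_0$, $u_1,\dots,u_\nu$ and the finitely many complex constants that occur in $\Phi$. Since $k_0\subset\mathcal B$, the coefficients of $\Phi$ lie in $\mathcal R[[z]]$.

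For $N>\nu$, put $\tilde u=\sum_{l<N}u_lz^l$. Then
\[
0=\Phi(\tilde u)+\Phi'(\tilde u)(u-\tilde u)+O(z^{2N}),\qquad \Phi'(\tilde u)=\Phi'(u)+O(z^N).
\]
So $-\epsilon u_N$ is the coefficient of $z^{N+\nu}$ in $\Phi(\tilde u)$. By induction, all $u_N$ lie in $\mathcal R$. The identity $Nw_N=\sum_{l=1}^Nu_lw_{N-l}$ then shows that all $w_N$ lie in $\mathcal R$.

The algebra $\mathcal R$ is finitely generated over $\mathcal B$. By Noether normalization, there are a nonzero $\delta\in\mathcal B$ and elements $t_1,\dots,t_l\in\mathcal R$, algebraically independent over $\mathcal B$, such that $\mathcal R[1/\delta]$ is integral over $\mathcal B[1/\delta][t_1,\dots,t_l]$. The last ring is integrally closed, and $w_N$ lies in the fraction field of $\mathcal B$. So $w_N$ belongs to that ring and does not involve $t_1,\dots,t_l$. Hence $w_N\in\mathcal B[1/\delta]$. \qed

\section{Proof of Theorem \ref{soliton}}\label{appC}

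The right side of \eqref{eta} has derivative $-2\eta^2e^{2\eta}/(1+\eta)^2$ and decreases from $1$ to $-\infty$ on $(0,\infty)$. So $\eta$ is well defined and analytic on $(-\infty,1)$, with
\begin{equation}\label{deta}
\eta(0)=1,\qquad\theta\eta=\tfrac12(1-\eta^{-2}).
\end{equation}

For $\zeta>0$ put $\omega(\zeta)=\eta(-\zeta)^2>1$. Then $H(\omega(\zeta))=\frac12\log\zeta$, where
\[
H(\omega)=\sqrt\omega+\frac12\log\frac{\sqrt\omega-1}{\sqrt\omega+1},\qquad H'(\omega)=\frac{\sqrt\omega}{2(\omega-1)} .
\]
Approached from the upper half-plane, the intervals $(1,\infty)$, $(0,1)$ and $(-\infty,0)$ are mapped by $H$ onto $\mathbb R$, $(-\infty,0)+\mathrm i\pi/2$ and $\mathrm i(\pi/2,\infty)$. Thus $H$ is the Schwarz-Christoffel map of the upper half-plane onto the union of the first quadrant and the strip $0<\operatorname{Im}\xi<\pi/2$. The function $\frac12\log\zeta$ maps the upper half-plane onto this strip. Therefore $\omega(\zeta)=H^{-1}(\frac12\log\zeta)$ continues analytically to a map of the upper half-plane into itself.

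A positive function on $(0,\infty)$ that continues analytically to a map of the upper half-plane into the lower one is a Stieltjes function \cite[Chapters 6 and 7]{SSV}. That is, it has the form $C_0+C_1/\zeta+\int_{(0,\infty)}(\kappa+\zeta)^{-1}\varrho(d\kappa)$, with $C_0,C_1\ge0$ and a positive measure $\varrho$. This applies to $1/\omega$, which tends to $1$ at $0$ and to $0$ at $\infty$. Hence
\[
\eta(-\zeta)^{-2}=\int_{(0,\infty)}\frac{\kappa}{\kappa+\zeta}\,\Pi(d\kappa)
\]
for a probability measure $\Pi$. This is the Laplace transform of a mixture of exponential distributions. Let $Y$ be the sum of two independent variables with this law. Then $M=\eta^{-4}$ for $z\le0$. The Laplace transform of a positive measure is singular at its abscissa of convergence, so the identity extends to all $z<1$.

Finally, \eqref{deta} gives
\begin{align*}
(\theta+\alpha)\big[(1+2\alpha\eta)e^{-2\alpha\eta}\big]&=\alpha(1+2\alpha/\eta)e^{-2\alpha\eta},\\
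(\theta+\alpha)\big[(1+2\alpha/\eta)e^{-2\alpha\eta}\big]&=\alpha\eta^{-4}(1+2\alpha\eta)e^{-2\alpha\eta}.
\end{align*}
So the stated function $y$ solves $(\theta+\alpha)^2y=\alpha^2My$. An independent solution is $y\int z^{-2\alpha-1}y^{-2}\,dz$. Both are explicit, and hence so is $v$. \qed

\section{Proof of Corollary \ref{pte}(c)}\label{appD}

For real $a_1<\dots<a_n$, let $P(\xi)=\prod(\xi-a_i)$. For small $\varepsilon$, let $b_i$ be the root of $P-\varepsilon$ near $a_i$, and put
\[
\Psi_\varepsilon(a)=\big((b_i-a_i)/\varepsilon\big)_{i=1}^n .
\]
Since $n\ge2$, this map takes values in the hyperplane $\mathcal H$ of real vectors with sum zero. It extends analytically to $\varepsilon=0$, where $\Psi_0(a)=(1/P'(a_i))_i$ is the vector of residues of $1/P$.

We claim that the differential of $\Psi_0$ has rank $n-1$. Let $\dot a$ lie in its kernel, and let $\dot P=-\sum_i\dot a_iP/(\xi-a_i)$. Then $\dot P/P^2$ has no residues and is $O(\xi^{-n-1})$ at infinity. Its primitive vanishing at infinity is therefore rational and $O(\xi^{-n})$, with at most simple poles at the $a_i$. So this primitive is a constant multiple of $1/P$. It follows that $\dot P$ is a multiple of $P'$, and $\dot a$ is a multiple of $(1,\dots,1)$. This proves the claim.

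Hence, for small $\varepsilon>0$, the image of $\Psi_\varepsilon$ contains an open subset of $\mathcal H$. We can thus choose $a$ so that all $b_i-a_i$ are rational. Let $N\ge1$ be a common denominator. Since $P'(a_n)>0$, we have $b_n>a_n$. Put
\[
\alpha_i=N(b_n-a_i)>0,\qquad\rho_i=N(b_i-b_n).
\]
Then $\prod(\xi+\alpha_i)-\prod(\xi-\rho_i)$ is the constant $N^n\varepsilon$. This constant equals $\prod\alpha_i$, because $\rho_n=0$. So the $\rho_i$ are the roots of $q$, and $\rho_i+\alpha_i=N(b_i-a_i)$ is an integer. By Theorem~\ref{expo}, $v$ is explicit for $\lambda_i=r\alpha_i$. \qed

\begin{thebibliography}{99}

\bibitem{BH} F. Beukers and G. Heckman, Monodromy for the hypergeometric function ${}_nF_{n-1}$, \emph{Invent. Math.} 95 (1989), 325--354.

\bibitem{Browne} S. Browne, Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, \emph{Math. Oper. Res.} 20 (1995), 937--958.

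\bibitem{Combot} T. Combot, Integrability of the one dimensional Schr\"odinger equation, arXiv:1609.04348.

\bibitem{Gu} A. Gu, X. Guo, Z. Li and Y. Zeng, Optimal control of excess-of-loss reinsurance and investment for insurers under a CEV model, \emph{Insurance Math. Econom.} 51 (2012), 674--684.

\bibitem{Kimura} T. Kimura, On Riemann's equations which are solvable by quadratures, \emph{Funkcial. Ekvac.} 12 (1969), 269--281.

\bibitem{Kovacic} J. Kovacic, An algorithm for solving second order linear homogeneous differential equations, \emph{J. Symbolic Comput.} 2 (1986), 3--43.

\bibitem{LGW} G. L\'eveill\'e, J. Garrido and Y. F. Wang, Moment generating functions of compound renewal sums with discounted claims, \emph{Scand. Actuar. J.} 2010, no. 3, 165--184.

\bibitem{Moss} M. J. Mossinghoff, Ideal solutions in the Prouhet-Tarry-Escott problem over the Eisenstein integers, arXiv:2612.08505.

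\bibitem{PS} M. van der Put and M. F. Singer, \emph{Galois Theory of Linear Differential Equations}, Springer, 2003.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\bibitem{Singer} M. F. Singer, Solving homogeneous linear differential equations in terms of second order linear differential equations, \emph{Amer. J. Math.} 107 (1985), 663--696.

\bibitem{Tian} L. Tian, Y. Tian, B. Li and G. Li, Optimal investment problem in a renewal risk model with generalized Erlang distributed interarrival times, arXiv:2411.13111.

\bibitem{WIS} M. Wadati, Y. H. Ichikawa and T. Shimizu, Cusp soliton of a new integrable nonlinear evolution equation, \emph{Progr. Theoret. Phys.} 64 (1980), 1959--1967.

\bibitem{WGL} Y. F. Wang, J. Garrido and G. L\'eveill\'e, The distribution of discounted compound PH-renewal processes, \emph{Methodol. Comput. Appl. Probab.} 20 (2018), 69--96.

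\bibitem{Yang} H. Yang and L. Zhang, Optimal investment for insurer with jump-diffusion risk process, \emph{Insurance Math. Econom.} 37 (2005), 615--634.

\end{thebibliography}

\end{document}
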